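\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\GS}{\mathcal{E}_*}

\begin{document}

\title{The Critical Scaling of Dense Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An attention layer can be read as an associative memory, whose energy at a given query is described by a random energy model. This gives the height of the energy landscape but not its shape. We determine the shape when the state is layer-normalized and dot products are scaled by $\gamma/\sqrt N$, for $P$ random patterns in dimension $N$ with $\log N\ll\log P=O(\sqrt N)$. We prove that, away from the patterns, the landscape converges with two derivatives to a spherical spin glass with covariance $e^{\gamma^2q}-1$. It has a phase transition exactly at $\gamma=1$, the scaling used in Transformers, independently of $P$. For $\gamma<1$ there is exactly one spurious minimum. For $\gamma>1$ there are exponentially many in $N$, far more than there are patterns. We also find the storage capacity up to a factor $1+o(1)$, and the size of the attraction basins. At leading order, normalization squares the capacity.
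\end{abstract}

\maketitle

\section{Introduction}

Hopfield's network \cite{Hopfield} stores patterns as minima of an energy. Its classical solution \cite{AGS} has two parts. It finds how many patterns can be retrieved, and it shows that the rest of the landscape is a spin glass, full of minima that nobody stored. Dense Associative Memories (DAMs) raise the capacity to a power of the number of neurons \cite{Krotov}, or to an exponential \cite{Demircigil}. The DAM of Ramsauer et al.\ \cite{Ramsauer} is of special interest, because its update rule is the attention mechanism of Transformers \cite{Vaswani}. Lucibello and M\'ezard \cite{LM} carried out the first part of the classical program for this model, by treating the interference of the other patterns as the free energy of a Random Energy Model (REM) \cite{Derrida}. They pointed out that this describes one query at a time, and they left open what it implies for Transformers. Here we carry out both parts rigorously, with the scaling and the normalization that Transformers use.

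The patterns $\bxi^1,\dots,\bxi^P$ are independent and uniform on the sphere $\|\bxi\|^2=N$, and the energy is
\begin{equation}
E(\bx)=-\frac1\lambda\log\sum_{\mu=1}^Pe^{\lambda\bx\cdot\bxi^\mu}+\frac12\|\bx\|^2,
\qquad\lambda=\frac{\gamma}{\sqrt N}.
\end{equation}
This is the scaled dot-product regime of Ref.~\cite{LM}, where $\gamma$ is called $\tilde\lambda$. The standard choice \cite{Vaswani} is $\gamma=1$. Unlike Ref.~\cite{LM}, we keep the state on the sphere $\|\bx\|^2=N$, as layer normalization does \cite{LN}. We use the unit vectors $\sigma=\bx/\sqrt N$ and $u^\mu=\bxi^\mu/\sqrt N$, and write
\begin{equation}
c_\mu=\sigma\cdot u^\mu,\quad t_\mu=\sqrt N c_\mu,\quad b=\gamma^2,\quad\beta=\gamma\sqrt N .
\end{equation}
Minima of $E$ on the sphere are maxima of $Z(\sigma)=\sum_\mu e^{\gamma t_\mu}$. The dynamics is attention followed by normalization:
\begin{equation}
\sigma_{n+1}=\frac{\sum_\mu e^{\gamma t_\mu(\sigma_n)}u^\mu}{\|\sum_\mu e^{\gamma t_\mu(\sigma_n)}u^\mu\|}.
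\label{eq:update}
\end{equation}
Since $Z$ is convex on $\mathbb R^N$, this update never increases $E$, and every nondegenerate local minimum is an attracting fixed point.

We call a local minimum of $E$ a \emph{memory} of $u^\mu$ if it lies within an angle $N^{-1/5}$ of $u^\mu$. Every other local minimum is a \emph{spurious state}. Throughout, $\gamma>0$ is fixed, $N\to\infty$, and
\begin{equation}
\log P/\log N\to\infty,\qquad\log P=O(\sqrt N).
\label{eq:regime}
\end{equation}
This includes every load $P=e^{\tilde\alpha\sqrt N}$ with $\tilde\alpha>0$. We abbreviate ``with probability tending to one'' as w.h.p.

On the sphere, the REM free energy is a constant and exerts no force. The landscape is therefore made of the fluctuations that the REM analysis discards. We identify these fluctuations as a spin glass, and deduce that the number of spurious states jumps from one to $e^{\Theta(N)}$ or more at $\gamma=1$. We then compute the capacity and the basins.

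Fluctuations of REM-like sums at a single point are well understood \cite{BKL,BM,Bruno}. Modes of random sums of Gaussian kernels have been counted in one dimension in Ref.~\cite{GRS}, which raises the case of the sphere as an open question. References~\cite{Petrova1,Petrova2} study the DAM on the sphere for $\lambda$ of order one, with the interference replaced by its typical value. Critical scalings of attention were found in Refs.~\cite{GG,CLPR}. Those scalings grow with $P$ and mark the condensation of the attention of one query. The transition found here does not depend on $P$, and a typical query has diffuse attention on both sides of it.

\section{The noise function}

We first separate the few patterns that are close to $\sigma$ from all the others. Call a cutoff $T$ \emph{admissible} if $T^2/\log P\to\infty$ and $\gamma T\le\omega\log P$ for some fixed $\omega<1/2$. Unless stated otherwise, $T=(\log P)^{3/4}$. Write
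\[
f(t)=e^{\gamma t-b/2}=f_0(t)+f_1(t),
\]
where $f_0$ equals $f$ for $t\le T$, and equals the fourth-order Taylor polynomial of $f$ at $T$ for $t>T$. Then
\begin{align}
Z&=\text{const}+e^{b/2}\sqrt{NP}\,(X+W),\label{eq:decomp}\\
X(\sigma)&=\frac1{\sqrt{NP}}\sum_\mu\big[f_0(t_\mu)-\EE f_0(t_\mu)\big],\\
W(\sigma)&=\frac1{\sqrt{NP}}\sum_\mu f_1(t_\mu).
\end{align}
The signal $W$ is a sum of spikes, each supported on a cap $t_\mu\ge T$. The noise is $X$.

At two points with overlap $q$, the scores of a pattern are close to standard Gaussians with correlation $q$. The corresponding values of $f$ have covariance
\begin{equation}
\nu(q)=e^{bq}-1 .
\end{equation}
This suggests comparing $X$ with the mixed spherical spin glass
\begin{equation}
H=\sum_{j\ge1}\sqrt{\frac{b^j}{j!}}\,H_j,\qquad
H_j(\sigma)=\frac{\langle J^{(j)},\sigma^{\otimes j}\rangle}{\sqrt N}.
\label{eq:H}
\end{equation}
Here the tensors $J^{(j)}$ have independent standard Gaussian entries, so that $\EE H(\sigma)H(\sigma')=\nu(\sigma\cdot\sigma')/N$.

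Let $\nabla$ denote derivatives on the unit sphere. Set $\|F\|_k=\max_{j\le k}\sup_\sigma\|\nabla^jF(\sigma)\|$, using operator norms.

\begin{theorem}\label{thm:noise}
For every admissible $T$, the patterns and $H$ can be defined on one probability space so that $\|X-H\|_2\to0$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The approximation holds at all points simultaneously, including those that depend on the patterns. This is what allows us to count minima.

\section{Spurious states}

The landscape of a spherical spin glass is trivial when $\nu''(1)<\nu'(1)$ \cite{FLD,Fyodorov,BCNS,HS}. For the covariance produced by the softmax,
\begin{equation}
\nu''(1)/\nu'(1)=\gamma^2 .
\end{equation}
The boundary is therefore the point where the logits $\gamma t_\mu$ have unit variance. This is the same condition that motivated the factor $1/\sqrt N$ in Ref.~\cite{Vaswani}.

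Define the \emph{stiffness} of a local minimum of $E$ as the smallest eigenvalue of $-\nabla^2Z/(\gamma e^b\sqrt{NP})$ at that point.

\begin{theorem}\label{thm:spurious}
Assume \eqref{eq:regime}.
\begin{itemize}
\item[(a)] If $\gamma<1$, then w.h.p.\ there is exactly one spurious state. Its stiffness converges in probability to $(1-\gamma)^2$.
\item[(b)] If $\gamma=1$, then for every $\epsilon>0$, w.h.p.\ no spurious state has stiffness above $\epsilon$.
\item[(c)] If $\gamma>1$, there are $\Sigma,\kappa,r>0$, depending only on $\gamma$, for which the following holds w.h.p. There are at least $e^{N\Sigma}$ spurious states of stiffness at least $\kappa$, at mutual distances at least $r$, whose overlaps with all the patterns are $o(1)$.
\end{itemize}
\end{theorem}

The proof has two steps. Appendix~\ref{app:gauss} treats the Gaussian model. For $\gamma<1$ we rely on Huang and Sellke \cite{HS}. For $\gamma>1$ we need exact and stable maxima in a typical sample, which an average count does not provide. We obtain them from the ground-state formula of Chen and Sen \cite{CS} and two Gaussian comparisons.

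Appendix~\ref{app:spurious} restores the signal $W$, which is not a small perturbation. We show that the spikes create no spurious state when $\gamma<1$, because they are too strongly convex along their own directions. We also show that they miss almost all of the deep wells of $X$.

\section{Retrieval of all patterns}

Without normalization, a pattern must compete with the mean of the other terms of $Z$, which is of order $P$. This gives $\log P_c\simeq\gamma\sqrt N$ \cite{LM}. On the sphere it competes only with their gradient, which is of order $\sqrt{NP}$. The memory survives as long as the steepest slope of its spike exceeds that gradient. This criterion is exact, including the prefactor.

\begin{theorem}\label{thm:capacity}
Assume \eqref{eq:regime}, fix $\epsilon\in(0,1)$, and let
\begin{equation}
P_c=\frac{\exp\big(2\gamma\sqrt N-2\gamma^2-1\big)}{\gamma\sqrt N}.
\label{eq:Pc}
\end{equation}
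If $P\le(1-\epsilon)P_c$, then w.h.p.\ every pattern has exactly one memory. If $P\ge(1+\epsilon)P_c$, then w.h.p.\ no pattern has a memory.
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. The thresholds for a typical pattern and for all patterns thus agree up to a factor $1+o(1)$. Below capacity and for $\gamma<1$, Theorems~\ref{thm:spurious} and~\ref{thm:capacity} give the complete list of local minima: there are exactly $P+1$.

\section{Basins of attraction}

We now follow the dynamics \eqref{eq:update} over many steps. A \emph{random cue} at overlap $c$ is a point $\sigma_0$ drawn uniformly subject to $\sigma_0\cdot u^1=c$.

\begin{theorem}\label{thm:basins}
Let $\log P/\sqrt N\to\tilde\alpha\in(0,2\gamma)$, put $c_*=\tilde\alpha/2\gamma$, and fix $c\in(0,1)$. The following statements hold w.h.p.
\begin{itemize}
\item[(a)] If $c>c_*$, a random cue converges to the memory of $u^1$.
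\item[(b)] If $c<c_*$, then for any fixed $K$ and $c_0>c$, the trajectory of a random cue has overlap below $c_0$ with every pattern for $K\sqrt{P/N}$ steps. If also $\gamma<1$, it converges to the spurious state.
\item[(c)] If $c>\max(c_*,1/\sqrt2)$, then for every $\mu$, every cue with $\sigma_0\cdot u^\mu\ge c$ converges to the memory of $u^\mu$. If $\max(c,c_*)<1/\sqrt2$, some cue with $\sigma_0\cdot u^1=c$ converges to another memory.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:basins}. The time $\sqrt{P/N}$ in (b) is the time that the noise needs to move the state by a distance of order one. For $\gamma<1$ the theorem gives the exact basins for all times, both for random and for worst-case cues.

\section{Conclusions}

With random patterns and a normalized state, scaled dot-product attention is a spherical spin glass with one spike per pattern. The customary factor $1/\sqrt N$ places it exactly at the point where the glass appears. Since $P_c$ grows with $\gamma$, this scaling also gives, at leading order, the largest capacity that is compatible with a single spurious state.

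These are zero-temperature statements about isotropic keys that also serve as values. The glass is shallow, since it modulates $Z$ by a relative amount $\sqrt{N/P}$, and a fixed anisotropy of the patterns would dominate it. We make no claim about trained networks. We have not computed the exact growth rate of the number of spurious states, nor treated polynomial $P$. For $\gamma\ge1$, extending Theorem~\ref{thm:basins}(b) to all times remains open.

\onecolumngrid
\appendix

\section{Computation of the noise function}
\label{app:noise}

In the appendices, $C$ denotes a constant that does not depend on $N$, and $N$ is large. For fixed $\sigma$, the score $t=\sqrt N\sigma\cdot u$ of a uniform $u$ satisfies $\Pr(t>s)\le e^{-s^2/2}$. Its density is at most $Ce^{-t^2/4}$ and converges pointwise to the standard Gaussian density.

For $k\le3$, the norm $\|F\|_k$ is equivalent, with constants independent of $N$, to the largest derivative of order at most $k$ along a unit-speed great circle. This follows from polarization and the commutation rule for covariant derivatives.

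Since $f_1(t)=f(T)\sum_{j\ge5}[\gamma(t-T)_+]^j/j!$, we have $f_1''\ge\gamma f_1'\ge0$. For $j\le4$, both $f_0^{(j)}$ and $f_1^{(j)}$ lie between $0$ and $\gamma^jf$, and $f_0^{(j)}\le CN^2P^\omega$ on $[-\sqrt N,\sqrt N]$. Let $X^\mu$ be $X$ with its $\mu$-th term removed. It is independent of $u^\mu$, and
\begin{equation}
\|X-X^\mu\|_3\le\delta_N:=N^4P^{\omega-1/2}.
\label{eq:loo}
\end{equation}
By \eqref{eq:regime}, $\delta_N$ vanishes faster than any power of $N$.

\subsection{Uniform bounds}

For a function $g$, put $X_g(\sigma)=(NP)^{-1/2}\sum_\mu[g(t_\mu)-\EE g(t_\mu)]$.

\begin{lemma}\label{lem:chain}
Let $k\le3$ and $g\in C^{k+1}$. Put $A_4=\max_{j\le k+1}\|g^{(j)}(t)\|_{L^4}$ and $A_\infty=\max_{j\le k+1}\sup_{|t|\le\sqrt N}|g^{(j)}(t)|$. With probability at least $1-e^{-N}$,
\[
\|X_g\|_k\le C\big(A_4+N^3A_\infty/\sqrt P\big),
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
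Let $z=(\sigma,v)$ be an orthonormal pair, and put $t=\sqrt N\sigma\cdot u$ and $t'=\sqrt Nv\cdot u$. For $j\le k$, let $\psi_z(u)$ be the $j$-th derivative of $g(t\cos s+t'\sin s)$ at $s=0$. It is a sum of terms $g^{(i)}(t)$, $i\le j$, multiplied by fixed polynomials in $(t,t')$ of degree at most $j$.

Any two pairs $z,z'$ are joined by a path of such pairs of length at most $C\|z-z'\|$. Differentiating along the path and using H\"older's inequality gives
\[
\|\psi_z-\psi_{z'}\|_{L^2}\le CA_4\|z-z'\|,\qquad
\|\psi_z-\psi_{z'}\|_\infty\le CN^2A_\infty\|z-z'\|.
\]
The same bounds hold for $\psi_z$ itself, without the factor $\|z-z'\|$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, the increment of $\sum_\mu[\psi_z(u^\mu)-\EE\psi_z]$ between $z$ and $z'$ is at most $C\|z-z'\|(A_4\sqrt{Px}+N^2A_\infty x)$.

The pairs have nets of mesh $2^{-i}$ with at most $(C2^i)^{2N}$ elements. Apply the last bound with $x=CN(i+1)$ to the links between consecutive nets, and sum over $i$. The supremum over $z$ is at most $C(A_4\sqrt{NP}+N^3A_\infty)$. Dividing by $\sqrt{NP}$ gives the claim.
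\end{proof}

In particular $\|X\|_3\le C$ w.h.p.

The expected injective norm of $J^{(j)}$ is at most $j\sqrt N$, by the Sudakov--Fernique inequality. Gaussian concentration then shows that w.h.p.
\begin{equation}
\|H_j\|_3\le Cj^4\quad\text{for all }j\ge1 .
\label{eq:Hj}
\end{equation}
Hence also $\|H\|_3\le C$ w.h.p.

\subsection{Proof of Theorem \ref{thm:noise}}

Expand $f=\sum_j\gamma^j\mathrm{He}_j/j!$ in Hermite polynomials, and let $p_k$ be the sum up to degree $k$. Under the Gaussian measure, $\|\mathrm{He}_j\|_{L^4}\le3^{j/2}\sqrt{j!}$. So $p_k$ and its first three derivatives converge in $L^4$ to those of $f$. By dominated convergence, the $L^4$ norms under the law of $t$ tend to their Gaussian values, and those of $f_1$ and its derivatives tend to zero. Lemma~\ref{lem:chain} applied to $f_0-p_k$ gives constants $\epsilon_k\to0$ such that, for each fixed $k$,
\[
\|X-X_{p_k}\|_2\le\epsilon_k\quad\text{w.h.p.}
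\]

Now $\sqrt NX_{p_k}$ is a normalized sum of $P$ independent, identically distributed centered vectors. They lie in the space of polynomials of degree at most $k$ on the sphere, which has dimension $d\le(N+1)^k$. Their $L^2$ norms on the sphere are bounded by a constant $R_k$. Zhai's theorem \cite{Zhai} states that such a sum is within quadratic Wasserstein distance $5\sqrt d\,R_k(1+\log P)/\sqrt P$ of the Gaussian vector with the same covariance.

On this rotation-invariant space, $\|F\|_\infty\le\sqrt d\,\|F\|_{L^2}$. Also $\|F\|_2\le k^2\|F\|_\infty$, by Bernstein's inequality for trigonometric polynomials. Since $P$ is superpolynomial, we can therefore couple $X_{p_k}$ with a centered Gaussian field $Y_k$ of the same covariance so that $\|X_{p_k}-Y_k\|_2\to0$ in probability.

The moments of $\sqrt Nu$ are the Gaussian ones, multiplied by factors that tend to one. So the covariance of $Y_k$ is $N^{-1}\sum_{j=0}^ka_{j,N}q^j$, with $a_{0,N}\to0$ and $a_{j,N}\to b^j/j!$ for $1\le j\le k$. The average of $Y_k$ over the sphere is zero, which forces $a_{0,N}\le0$ for large $N$. After adding an independent Gaussian constant of variance $-a_{0,N}/N$, the field $Y_k$ has the law of $\sum_{j=1}^k\sqrt{a_{j,N}}H_j$. By \eqref{eq:Hj}, this sum is w.h.p.\ within $\epsilon_k'$ of $H$ in the norm $\|\cdot\|_2$, where $\epsilon'_k\to0$. Combine the couplings, and let $k\to\infty$ slowly with $N$. \qed

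\subsection{Geometry of the patterns}

Let $\cA(\sigma)=\{\mu:t_\mu(\sigma)>T\}$ be the set of patterns that contribute to $W(\sigma)$.

\begin{lemma}\label{lem:patterns}
There is a constant $C_0$ such that the following hold w.h.p.
\begin{itemize}
\item[(i)] $|u^\mu\cdot u^{\mu'}|\le3\sqrt{\log P/N}$ for all $\mu\ne\mu'$.
\item[(ii)] For all $\sigma$ and all $v\in\mathbb R^N$, we have $|\cA(\sigma)|<N$ and $\sum_{\mu\in\cA(\sigma)}(v\cdot u^\mu)^2\le C_0\|v\|^2$.
\item[(iii)] $\|\nabla X(u^\mu)\|=\gamma e^{b/2}+o(1)$, uniformly in $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a union bound.

For (ii), put $k=\lfloor N/\log P\rfloor$. The matrix formed by $k$ given patterns has squared norm at most $C_0$ with probability at least $1-e^{-2N}$ \cite[Theorem 4.6.1]{Vershynin}. There are at most $P^k\le e^N$ such matrices, so w.h.p.\ the bound holds for all of them. If $|\cA(\sigma)|\ge k$, taking $v=\sigma$ gives $kT^2/N\le C_0$. This contradicts $T^2/\log P\to\infty$.

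For (iii), fix $\sigma$ and write $u_\perp$ for the projection of $u$ orthogonal to $\sigma$. Then $\nabla X(\sigma)=P^{-1/2}\sum_\mu f_0'(t_\mu)u^\mu_\perp$ is a sum of independent centered vectors, and
\[
\EE\|\nabla X(\sigma)\|^2=\EE\big[f_0'(t)^2(1-t^2/N)\big]\to\gamma^2e^b .
\]
Each summand has norm at most $\delta_N$. The sum has variance at most $C/N$ in every unit direction. Talagrand's inequality for suprema of empirical processes \cite{BLM} bounds the probability that $\|\nabla X(\sigma)\|$ deviates from its mean by $\epsilon$ by
\[
C\exp\Big[-\frac{\epsilon^2}{C(1/N+\delta_N+\delta_N\epsilon)}\Big].
\]
So the mean tends to $\gamma e^{b/2}$, and any fixed deviation has probability exponentially small in $N$. By \eqref{eq:loo} the same is true of $X^\mu$, and hence of $\nabla X^\mu(u^\mu)$, by independence. A union bound over $\mu$ and one more use of \eqref{eq:loo} complete the proof.
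\end{proof}

\section{The Gaussian landscape}
\label{app:gauss}

Let $\GS$ be the limit of $\max H$, which exists in $L^1$ \cite{CS}. Put $U(\epsilon)=\{\sigma:H(\sigma)\ge\GS-\epsilon\}$. This appendix proves the following statement.

\begin{proposition}\label{prop:gauss}
\leavevmode
\begin{itemize}
\item[(i)] If $\gamma\ne1$, there are $\kappa,\epsilon_0>0$ such that w.h.p.\ $\nabla^2H\preceq-\kappa$ on $U(\epsilon_0)$.
\item[(ii)] If $\gamma>1$, there is $r_0>0$ with the following property. For each $\epsilon>0$ there is $\Sigma>0$ such that w.h.p.\ $U(\epsilon)$ cannot be covered by $e^{N\Sigma}$ sets of diameter $r_0$.
\end{itemize}
\end{proposition}

For mixtures with only even terms, statements of this kind are in Refs.~\cite{Sellke,AC}. Our mixture has odd terms, so we give a proof. It uses the fact that $\nu$ is convex on all of $[-1,1]$.

\subsection{The case $\gamma<1$}
\label{app:trivial}

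Theorem 1.6 of Ref.~\cite{HS} applies to mixtures with nonzero terms of degrees $1,2,3$ and with $\nu''(1)<\nu'(1)$. In our normalization, it says that the following hold w.h.p.
\begin{itemize}
\item $H$ has exactly two critical points $\sigma_\pm$, and $H(\sigma_\pm)=\pm\gamma e^{b/2}+o(1)$.
\item The spectrum of $\mp\nabla^2H(\sigma_\pm)$ is within Hausdorff distance $o(1)$ of the interval $\gamma e^{b/2}\,[(1-\gamma)^2,(1+\gamma)^2]$.
\item For each $\iota>0$ there is $\epsilon>0$ such that every point with $\|\nabla H\|\le\epsilon$ is within $\iota$ of $\sigma_+$ or $\sigma_-$.
\end{itemize}
Since $\|H\|_3\le C$, points of $U(\epsilon_0)$ have gradient $O(\sqrt{\epsilon_0})$. They are therefore close to $\sigma_+$, which gives Proposition~\ref{prop:gauss}(i) for $\gamma<1$.

\subsection{The ground state for $\gamma>1$}

By rotation invariance, the linear term of $H$ acts as an external field with $h^2=b$. We use Theorems 1 and 2 and Remark 2 of Ref.~\cite{CS}, in the following form. Let $\phi(q)=L-m(q-q_0)_+$, with $m>0$, $q_0\in(0,1)$ and $\chi:=\phi(1)>0$. Put $G(q)=\nu'(q)-\int_0^q\phi^{-2}$, and suppose that
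\begin{equation}
G(1)=0,\qquad\int_{q_0}^1G=0,\qquad\int_q^1G\ge0\quad\text{for all }q\in[0,1].
\label{eq:opt}
\end{equation}
Then $\phi$ minimizes the zero-temperature Crisanti--Sommers functional, and
\begin{equation}
\GS=\frac12\Big[\nu'(0)L+\int_0^1\big(\nu''\phi+\phi^{-1}\big)\Big],\qquad
\frac{\partial\GS}{\partial(h^2)}=\frac L2 .
\label{eq:CS}
\end{equation}
The derivative is taken with the nonlinear terms of $H$ held fixed.

We now construct such a $\phi$. For $p>0$, let $y=y(p)\in(0,1)$ solve
\[
\int_0^1\frac{ys\,ds}{1-s+ys}=\int_0^1\frac{e^{ps}-1}{e^p-1}\,ds .
\]
The left side increases from $0$ to $1/2$ as $y$ goes from $0$ to $1$. The right side lies in $(0,1/2)$ and tends to $1/2$ as $p\to0$. So $y(p)$ is well defined and continuous, and it tends to $1$ as $p\to0$. The function $p+p/[y(e^p-1)]$ then tends to $1$ as $p\to0$ and to infinity as $p\to\infty$. Choose $p$ so that it equals $b>1$, and set
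\[
q_0=\frac1{1+y(e^p-1)},\qquad L^2=\frac{q_0}{\nu'(q_0)},\qquad\chi=yL,\qquad m=\frac{L-\chi}{1-q_0}.
\]
Then $p=b(1-q_0)$. For $q=q_0+(1-q_0)s$ with $s\in[0,1]$,
\[
\frac{G(q)}{\nu'(q_0)}=e^{ps}-1-(e^p-1)\frac{ys}{1-s+ys}.
\]
Thus $G(q_0)=G(1)=0$ and $\int_{q_0}^1G=0$.

It follows that $G$ has a third zero in $(q_0,1)$, so $G'$ has two zeros there. On $[q_0,1]$ the sign of $G'$ is that of $\phi-(\nu'')^{-1/2}$, which is strictly concave. Hence $G'$ has no other zero in this interval, and it is negative at both ends. So $G$ is first negative and then positive on $(q_0,1)$. On $[0,q_0]$, $G$ is convex with $G(q_0)=0$ and $G'(q_0)<0$, so $G\ge0$ there. This proves \eqref{eq:opt}.

Substitute $\nu''=G'+\phi^{-2}$ in \eqref{eq:CS} and integrate by parts. Together with $G(1)=0$ and $G'(1)<0$, this gives
\begin{equation}
\GS=\int_0^1\frac1\phi=\frac{q_0}L+\frac1m\log\frac L\chi,\qquad
L\nu'(1)=\int_0^1\frac L{\phi^2}>\GS,\qquad
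\chi^{-2}>\nu''(1).
\label{eq:facts}
\end{equation}
Let $\vartheta(q)=q\nu'(q)-\nu(q)$, so that $\vartheta'=q\nu''$. The same substitution gives
\begin{equation}
m\,[\nu'(1)-\nu'(q_0)]=\frac1\chi-\frac1L,\qquad
m\,[\vartheta(1)-\vartheta(q_0)]=\frac1\chi-\GS .
\label{eq:ident}
\end{equation}

\subsection{Stability of the deep states for $\gamma>1$}

We use a zero-temperature form of the two-replica bound of Guerra and Talagrand \cite{GT}. Fix $\bar q\in(q_0,1)$, and let
\[
M=\max_{\sigma^1\cdot\sigma^2=\bar q}\big[H(\sigma^1)+H(\sigma^2)\big],\qquad
D_1=\nu'(\bar q)-\nu'(q_0),\qquad D_2=\nu'(1)-\nu'(\bar q).
\]

Let $(e_i)$ be a Poisson process on $\mathbb R$ with intensity $(m/2)e^{-mx/2}dx$. For each $i$, let $(e_{ij})_j$ be an independent Poisson process with intensity $me^{-mx}dx$. Adding independent marks distributed as $V$ to a process of the second kind shifts its maximum, in law, by $m^{-1}\log\EE e^{mV}$. The same holds for the first kind with $m/2$ in place of $m$. So for independent marks $\zeta_i,\zeta_{ij}$, identically distributed at each level,
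\begin{equation}
\EE\max_{i,j}\big[e_i+e_{ij}+F(\zeta_i,\zeta_{ij})\big]
=C_m+\frac2m\log\EE_1\big(\EE_2\,e^{mF}\big)^{1/2}.
\label{eq:cascade}
\end{equation}
Here $\EE_1$ and $\EE_2$ average over the first and second mark, and $C_m$ is a finite constant that does not depend on $F$.

Take independent standard Gaussian vectors $g,g_i,g^a_{ij}\in\mathbb R^N$, for $a=1,2$, and independent standard Gaussian scalars $\tilde g,\tilde g_i,\tilde g_{ij}$. Define
\begin{align*}
z^a_{ij}&=\sqrt{\nu'(q_0)}\,g+\sqrt{D_1}\,g_i+\sqrt{D_2}\,g^a_{ij},\\
\tilde z_{ij}&=2\sqrt{\vartheta(q_0)}\,\tilde g+2\sqrt{\vartheta(\bar q)-\vartheta(q_0)}\,\tilde g_i+\sqrt{2\vartheta(1)-2\vartheta(\bar q)}\,\tilde g_{ij}.
\end{align*}
We compare two Gaussian processes indexed by $(\sigma^1,\sigma^2,i,j)$ with $\sigma^1\cdot\sigma^2=\bar q$:
\[
N\big[H(\sigma^1)+H(\sigma^2)\big]+\sqrt N\tilde z_{ij}
\qquad\text{and}\qquad
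\sqrt N\,\big[z^1_{ij}\cdot\sigma^1+z^2_{ij}\cdot\sigma^2\big].
\]
Their covariances between two indices are
\[
N\sum_{a,a'}\big[\nu(R_{aa'})+\vartheta(Q_{aa'})\big]
\qquad\text{and}\qquad
N\sum_{a,a'}\nu'(Q_{aa'})R_{aa'} .
\]
Here $R$ is the matrix of overlaps between the two pairs. The entries of $Q$ all equal $q_0$ if the labels $i$ differ, and all equal $\bar q$ if only the labels $j$ differ. If both labels agree, $Q$ has diagonal entries $1$ and off-diagonal entries $\bar q$.

By convexity of $\nu$, the first covariance is at least the second. They are equal when the two indices coincide. Add $e_i+e_{ij}$ to both processes. By Slepian's comparison, applied to finite index sets and then passed to the limit, the first process has the smaller expected maximum. By \eqref{eq:cascade}, that expected maximum equals
\[
N\,\EE M+C_m+Nm\,[\vartheta(1)-\vartheta(q_0)] .
\]

To bound the second process, put $z^\pm=(z^1\pm z^2)/\sqrt2$. For any $B_\pm>0$,
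\[
\sqrt N\,\big[z^1\cdot\sigma^1+z^2\cdot\sigma^2\big]\le\sum_\pm\Big[\frac{NB_\pm(1\pm\bar q)}2+\frac{\|z^\pm\|^2}{2B_\pm}\Big].
\]
Each coordinate of $z^+$ has variances $2\nu'(q_0)$, $2D_1$ and $D_2$ at the three levels. The vector $z^-$ is independent of $z^+$ and has only the last level, with variance $D_2$. We evaluate \eqref{eq:cascade} coordinate by coordinate. For a standard Gaussian scalar $\tilde g$ and $B>kD$,
\[
\frac1k\log\EE\exp\frac{k(z+\sqrt D\,\tilde g)^2}{2B}=\frac{z^2}{2(B-kD)}+\frac1{2k}\log\frac B{B-kD}.
\]
Take $B_+=B:=1/\chi$, so that $B-m(D_1+D_2)=1/L$ by \eqref{eq:ident}. Define
\[
\psi(x)=\frac{x(1-\bar q)}2+\frac1{2m}\log\frac x{x-mD_2}.
\]
For $B_->mD_2$ we obtain
\[
\EE M\le B+\frac1m\log(BL)+L\nu'(q_0)-m[\vartheta(1)-\vartheta(q_0)]+\psi(B_-)-\psi(B)
=2\GS+\psi(B_-)-\psi(B).
\]
The equality uses \eqref{eq:facts}, \eqref{eq:ident} and $L\nu'(q_0)=q_0/L$.

As $\bar q\to1$, we have $\psi(x)=\frac12(1-\bar q)[x+\nu''(1)/x]+O((1-\bar q)^2)$. Choose $B_-=\sqrt{\nu''(1)}$, and put $\kappa=(B-B_-)^2/2B$, which is positive by \eqref{eq:facts}. For each fixed $\bar q$ close to $1$, Gaussian concentration gives w.h.p.
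\[
M\le2\GS-\kappa(1-\bar q)+C(1-\bar q)^2 .
\]

Now let $\sigma\in U(\epsilon_0)$, and let $v$ be a unit tangent vector at $\sigma$. The points $\sigma\cos s\pm v\sin s$ have overlap $\bar q=\cos2s$. Taylor's formula gives $M\ge2\GS-2\epsilon_0+s^2\nabla^2H(\sigma)[v,v]-Cs^3$. Therefore
\[
\nabla^2H(\sigma)[v,v]\le-2\kappa+Cs+2\epsilon_0/s^2 .
\]
Choosing first $s$ and then $\epsilon_0$ small proves Proposition~\ref{prop:gauss}(i) for $\gamma>1$.

\subsection{Number of deep states for $\gamma>1$}

We compare the response of the ground state to two perturbations, in the spirit of the multiple-valley arguments of Ref.~\cite{valleys}. By \eqref{eq:facts}, we can choose $r_0$ so small that $a:=\nu'(1-r_0^2/2)$ satisfies $aL>\GS$.

Let $H'$ and $H_1'$ be independent copies of $H$ and $H_1$, and let $\EE'$ average over them. Suppose that $U(\epsilon)$ is a union of at most $e^{N\Sigma}$ sets $U_i$ of diameter at most $r_0$. Overlaps inside one such set satisfy $\nu(1)-\nu(q)\ge a(1-q)$. So on $U_i$ the increments of $H'$ have larger variance than those of $\sqrt aH_1'$. For $\tau>0$, the Sudakov--Fernique inequality with the common mean $H$ gives
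\[
\EE'\max_{U_i}\big(H+\tau\sqrt aH_1'\big)\le\EE'\max\big(H+\tau H'\big).
\]
Each maximum on the left is sub-Gaussian with variance parameter $\tau^2a/N$. Hence
\begin{equation}
\EE'\max_{U(\epsilon)}\big(H+\tau\sqrt aH_1'\big)\le\EE'\max\big(H+\tau H'\big)+\tau\sqrt{2a\Sigma}.
\label{eq:response}
\end{equation}

Take $\tau<\epsilon/(4\sqrt a)$. Since $\max|H_1'|\to1$, the maximum of $H+\tau\sqrt aH_1'$ over the whole sphere is w.h.p.\ attained in $U(\epsilon)$. The left side of \eqref{eq:response} therefore converges in probability to the ground-state energy with field $h^2=b+\tau^2a$. By \eqref{eq:CS} this is $\GS+\tau^2aL/2+o(\tau^2)$. The first term on the right converges in probability to $\sqrt{1+\tau^2}\,\GS\le\GS+\tau^2\GS/2$.

Since $aL>\GS$, we can fix first $\tau$ and then $\Sigma$ so small that \eqref{eq:response} fails w.h.p. This proves Proposition~\ref{prop:gauss}(ii). \qed

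\section{Counting the spurious states}
\label{app:spurious}

We work with the coupling of Theorem~\ref{thm:noise}, on the event that the w.h.p.\ estimates above all hold. We use repeatedly the following elementary fact.

\begin{lemma}\label{lem:well}
Given $C,\kappa>0$, there is $r>0$ with the following property. Suppose that $\|F\|_3\le C$, $\nabla^2F(\sigma)\preceq-\kappa$ and $\|\nabla F(\sigma)\|\le\kappa r/4$. Then $\nabla^2F\preceq-\kappa/2$ on the geodesic ball of radius $r$ around $\sigma$, and $F$ has exactly one critical point in this ball. That point maximizes $F$ on the ball and lies within $2\|\nabla F(\sigma)\|/\kappa$ of $\sigma$.
\end{lemma}

\begin{proof}
The Hessian bound holds for small $r$ because $\|F\|_3\le C$. Thus $F$ is strictly concave on the ball, which is geodesically convex. Along each geodesic from $\sigma$, the derivative of $F$ is negative beyond the distance $2\|\nabla F(\sigma)\|/\kappa$.
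\end{proof}

\subsection{The spikes miss the deep wells}

Let $\gamma\ne1$, and let $\cM(\ell)$ be the set of critical points of $X$ with $X\ge\ell$. Consider levels $\ell\ge\GS-3\epsilon_0/4$. By Proposition~\ref{prop:gauss}(i) and Theorem~\ref{thm:noise}, the points of $\cM(\ell)$ have $\nabla^2X\preceq-\kappa/2$. By Lemma~\ref{lem:well} they are separated by a fixed distance, so $|\cM(\ell)|\le e^{CN}$.

Call $\sigma$ \emph{free} if $t_\mu(\sigma)\le T/2$ for all $\mu$. The signal $W$ vanishes near a free point, so free points of $\cM(\ell)$ are nondegenerate local maxima of $Z$.

\begin{lemma}\label{lem:free}
Let $\gamma\ne1$ and let $T$ be admissible. Draw $\ell$ uniformly from $[\GS-\epsilon_0/2,\GS-\epsilon_0/4]$, independently of everything else. Then w.h.p.\ a fraction $1-o(1)$ of the points of $\cM(\ell)$ are free.
\end{lemma}

\begin{proof}
Put $\eta=N^{-2}$. Let $\cM^\mu$ be the set of critical points of $X^\mu$ with $X^\mu\ge\ell-\eta$. By \eqref{eq:loo} and Lemma~\ref{lem:well}, there are injections
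\[
\cM(\ell)\to\cM^\mu\to\cM(\ell-2\eta),
\]
each of which moves points by at most $C\delta_N$.

Let $\pi_\mu$ be the fraction of the points of $\cM^\mu$ with $t_\mu>T/4$. Set $\pi_\mu=0$ if $\cM^\mu$ is empty or infinite. Since $\cM^\mu$ is independent of $u^\mu$, we have $\EE\pi_\mu\le e^{-T^2/32}$. As $T^2/\log P\to\infty$, it follows that $\sum_\mu\pi_\mu\to0$ in probability. The number of points of $\cM(\ell)$ that are not free is at most
\[
\sum_\mu\pi_\mu|\cM^\mu|\le o(1)\,|\cM(\ell-2\eta)| .
\]
Finally, $\log|\cM(\ell)|$ is monotone in $\ell$ and lies in $[0,CN]$. So the average over $\ell$ of $\log|\cM(\ell-2\eta)|-\log|\cM(\ell)|$ is $O(N\eta)$. Hence $|\cM(\ell-2\eta)|\le2|\cM(\ell)|$ w.h.p.
\end{proof}

\subsection{The spikes are negligible at spurious states}

Write $W=\sum_\mu w(c_\mu)$, with $w(c)=f_1(\sqrt Nc)/\sqrt{NP}$. Then $w''\ge\beta w'\ge0$. Also $w'(c)/c$ is nondecreasing for $c>0$, because $w'$ is convex and vanishes at zero. We have
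\begin{equation}
\nabla W=\sum_{\mu\in\cA}w'(c_\mu)u^\mu_\perp,\qquad
\nabla^2W=\sum_{\mu\in\cA}w''(c_\mu)\,u^\mu_\perp\otimes u^\mu_\perp-\sum_{\mu\in\cA}c_\mu w'(c_\mu)\,\mathrm{Id}.
\label{eq:dW}
\end{equation}

Let $\sigma$ be a spurious state with $\cA=\cA(\sigma)$ nonempty. Label the patterns so that $c_1$ is the largest overlap, and put $\rho=w'(c_1)/c_1$. Then $w'(c_\mu)\le\rho c_\mu$ on $\cA$. Lemma~\ref{lem:patterns}(ii) gives
\begin{equation}
\|\nabla W\|\le\rho\Big(C_0\sum_{\mu\in\cA}c_\mu^2\Big)^{1/2}\le C_0\rho,\qquad
\sum_{\mu\in\cA}c_\mu w'(c_\mu)\le C_0\rho .
\label{eq:Wsmall}
\end{equation}
At a local maximum $\nabla^2W\preceq-\nabla^2X\preceq C$. Evaluating this in the direction of $u^1_\perp$ gives
\[
\beta c_1(1-c_1^2)\,\rho\le C_0\rho+C .
\]
The factor $\beta c_1(1-c_1^2)$ tends to infinity uniformly. Indeed, it is at least $3\gamma T/4$ if $c_1\le1/2$, and at least $\frac\beta2\sin^2(N^{-1/5})$ otherwise. Hence $\rho=o(1)$. Uniformly over all spurious states, we conclude that
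\begin{equation}
\|\nabla X(\sigma)\|=o(1),\qquad\nabla^2X(\sigma)\preceq\nabla^2(X+W)(\sigma)+o(1)\preceq o(1).
\label{eq:approx}
\end{equation}
This also holds when $\cA$ is empty, in which case we set $\rho=0$.

\subsection{Proof of Theorem \ref{thm:spurious}}

By \eqref{eq:decomp}, the stiffness is the smallest eigenvalue of $-\nabla^2(X+W)/(\gamma e^{b/2})$.

\emph{Part (a).} By Appendix~\ref{app:trivial} and Lemma~\ref{lem:well}, $\cM(\ell)$ consists of a single point $\sigma_*$, at distance $o(1)$ from $\sigma_+$. It is free by Lemma~\ref{lem:free}. So it is a spurious state, and its stiffness is $(1-\gamma)^2+o(1)$.

Let $\sigma$ be any spurious state. By \eqref{eq:approx} it is within $o(1)$ of $\sigma_+$ or $\sigma_-$, and the Hessian bound excludes $\sigma_-$. Put $d=\|\sigma-\sigma_*\|=o(1)$. Strong concavity gives $\|\nabla X(\sigma)\|\ge d/C$.

For $\mu\in\cA(\sigma)$, freeness of $\sigma_*$ gives $\sigma_*\cdot u^\mu\le c_\mu/2$, so $c_\mu\le2(\sigma-\sigma_*)\cdot u^\mu$. Lemma~\ref{lem:patterns}(ii) then yields $\sum_{\cA}c_\mu^2\le4C_0d^2$. By \eqref{eq:Wsmall}, $\|\nabla W(\sigma)\|\le2C_0\rho d$ with $\rho=o(1)$. Since $\nabla X(\sigma)=-\nabla W(\sigma)$, this forces $d=0$.

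\emph{Part (b).} For $\gamma'\in(1/2,1)$, let $\hat H$ be the field \eqref{eq:H} with parameter $\gamma'$, built from the same tensors as $H$. By \eqref{eq:Hj}, $\|H-\hat H\|_2\le C(1-\gamma')$.

Suppose that a spurious state $\sigma$ has stiffness above $\epsilon$. By \eqref{eq:approx} and Theorem~\ref{thm:noise}, if $\gamma'$ is close enough to $1$, then $\nabla^2\hat H(\sigma)\preceq-\epsilon$ and $\|\nabla\hat H(\sigma)\|\le C(1-\gamma')$. Lemma~\ref{lem:well} gives a critical point of $\hat H$ with Hessian at most $-\epsilon/2$. But by Appendix~\ref{app:trivial}, w.h.p.\ the only local maximum of $\hat H$ has a Hessian eigenvalue of size $O((1-\gamma')^2)$. For $\gamma'$ close to $1$ this is a contradiction.

\emph{Part (c).} Fix $\epsilon<\epsilon_0/8$ small. A point of $U(\epsilon)$ is within $\epsilon+o(1)$ in value of $\max X$, so it has $\|\nabla X\|\le C\sqrt\epsilon$. By Lemma~\ref{lem:well}, it lies within $C\sqrt\epsilon\le r_0/2$ of a point of $\cM(\GS-\epsilon_0/4)$. Proposition~\ref{prop:gauss}(ii) then gives $|\cM(\GS-\epsilon_0/4)|\ge e^{N\Sigma}$.

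By Lemma~\ref{lem:free}, at least $e^{N\Sigma}/2$ points of $\cM(\ell)$ are free. They are local maxima of $Z$, with stiffness and mutual distances bounded below by constants. Their overlaps with the patterns are at most $T/2\sqrt N=o(1)$ from above. The proof of Lemma~\ref{lem:free} applies equally with $|t_\mu|$ in place of $t_\mu$, so the same bound can be imposed on the absolute overlaps. Decreasing $\Sigma$ and $\kappa$ gives the claim. \qed

\section{Storage capacity}
\label{app:capacity}

We prove Theorem~\ref{thm:capacity}. Let $\theta\le N^{-1/5}$ be the angle between $\sigma$ and $u^\mu$. All estimates below are uniform in $\mu$ and in $\sigma$. Write
\[
X+W=\Psi+Y,\qquad\Psi=\frac{e^{\beta\cos\theta-b/2}}{\sqrt{NP}} .
\]
The difference $Y-X$ consists of the term $-f_0(t_\mu)/\sqrt{NP}$, of size at most $\delta_N$, and the spikes of other patterns. By Lemma~\ref{lem:patterns}, fewer than $N$ of these spikes are present, and their overlaps with $\sigma$ are $o(1)$. Using Lemma~\ref{lem:patterns}(iii) and $\|X\|_2\le C$, we get
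\begin{equation}
\|\nabla Y\|=\gamma e^{b/2}+o(1)+O(e^{-\beta/2}\Psi),\qquad
\|\nabla^2Y\|\le C+e^{-\beta/2}\Psi .
\label{eq:Y}
\end{equation}

Put $y=\sqrt\beta\,\theta$. The gradient of $\Psi$ points toward $u^\mu$. Since $\beta\theta^4\to0$, the definition \eqref{eq:Pc} gives
\begin{equation}
\|\nabla\Psi\|=\beta\Psi\sin\theta=(1+o(1))\,\gamma e^{b/2}\sqrt{P_c/P}\;y\,e^{(1-y^2)/2}.
\label{eq:slope}
\end{equation}
The function $ye^{(1-y^2)/2}$ has maximum $1$, at $y=1$. The Hessian of $\Psi$ has the eigenvalue $\beta\Psi(\beta\sin^2\theta-\cos\theta)$ along the meridian, and $-\beta\Psi\cos\theta$ in all other directions. Note also that $e^{-\beta/2}\Psi=o(\sqrt{P_c/P})$.

If $P\ge(1+\epsilon)P_c$, then $\|\nabla\Psi\|<\|\nabla Y\|$ on the whole cap. So the cap contains no critical point.

Now let $P\le(1-\epsilon)P_c$. Choose $\eta\in(0,1)$ so that $ye^{(1-y^2)/2}>\sqrt{1-\epsilon/2}$ for $|y-1|\le\eta$. There are three regions.
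\begin{itemize}
\item For $|y-1|\le\eta$, we have $\|\nabla\Psi\|>\|\nabla Y\|$. There is no critical point, and $\Psi+Y$ increases toward $u^\mu$.
\item For $y\le1-\eta$, we have $\beta\Psi\ge\sqrt\beta/C$, so $\Psi+Y$ is strictly concave by \eqref{eq:Y}. Its gradient points inward on the boundary. Hence this region has exactly one critical point, a nondegenerate maximum.
\item For $y\ge1+\eta$, a critical point has $\|\nabla\Psi\|=\|\nabla Y\|$. By \eqref{eq:Y} this implies $\beta\Psi\theta\ge1/C$, and so $\beta\Psi\ge N^{1/5}/C$. The meridian eigenvalue of $\nabla^2\Psi$ is at least $\eta\beta\Psi$, which exceeds $\|\nabla^2Y\|$. The point is not a maximum.
\end{itemize}
Thus every pattern has exactly one memory. \qed

\section{Attraction basins}
\label{app:basins}

We prove Theorem~\ref{thm:basins}. For any admissible $T$, the numerator of \eqref{eq:update} is a positive multiple of
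\begin{equation}
\frac1{\sqrt P}\sum_\mu f'(t_\mu)u^\mu=\Omega(\sigma)\,\sigma+\nabla X(\sigma)+\sum_{\mu\in\cA}w'(c_\mu)u^\mu .
\label{eq:field}
\end{equation}
Here $\Omega=\Omega_0+X_g$, with $g(t)=tf_0'(t)$ and
\[
\Omega_0=\sqrt{P/N}\;\EE g(t)=(b+o(1))\sqrt{P/N}.
\]
Lemma~\ref{lem:chain} gives $\|X_g\|_1\le C$ w.h.p., so $\Omega=(1+o(1))\Omega_0>0$.

\subsection{Retrieval}

Fix $\delta\in(0,1-c_*)$ and consider the convex cone
\[
\cC=\big\{v\in\mathbb R^N:\ v\cdot u^1\ge(c_*+\delta)\|v\|,\ \ v\cdot(u^1-u^\mu)\ge\delta\|v\|\ \text{ for all }\mu\ne1\big\}.
\]
By Lemma~\ref{lem:patterns}(i), $\cC$ contains the Euclidean ball $\mathcal B$ of radius $e^{-\beta\delta/2}$ around $u^1$.

Let $\sigma$ be a unit vector in $\cC$. Since $\sqrt P=e^{\beta(c_*+o(1))}$, we have $w'(c_1)\ge e^{\beta(\delta-o(1))}$. Since $w''\ge\beta w'$, we have $w'(c_\mu)\le e^{-\beta\delta}w'(c_1)$ for $\mu\neq1$. As $|\cA|<N$ and $\|\nabla X\|\le C$, the vector \eqref{eq:field} equals $\Omega\sigma+w'(c_1)v$ for some $v\in\mathcal B$.

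Suppose that $\sigma_0\in\cC$. By induction and convexity of $\mathcal B$, the state $\sigma_n$ stays in $\cC$ and is a positive multiple of $\sigma_0+S_nv_n$, with $v_n\in\mathcal B$. For fixed $N$ the increments of $S_n$ are bounded below, so $S_n\to\infty$. All accumulation points therefore lie within an angle $2e^{-\beta\delta/2}$ of $u^1$.

By convexity of $Z$, each step increases $Z$ by at least $\frac12\|\sigma_{n+1}-\sigma_n\|^2$ times the norm of its Euclidean gradient at $\sigma_n$. That norm is bounded below on the unit vectors of $\cC$. So the accumulation points are fixed points of \eqref{eq:update}, and hence critical points. By Appendix~\ref{app:capacity}, the only critical point so close to $u^1$ is its memory. Thus every cue in $\cC$ converges to this memory, and the argument applies to all patterns simultaneously.

A random cue has overlap $o(1)$ with all other patterns w.h.p., so it lies in $\cC$ if $c>c_*$ and $\delta$ is small. This proves (a).

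Any cue with overlap at least $c$ with one pattern has overlaps at most $\sqrt{1-c^2}+o(1)$ with the others. This proves the first half of (c). For the second half, take the cue in the plane of $u^1$ and $u^2$, on the side of $u^2$. Its overlap with $u^2$ is $\sqrt{1-c^2}+o(1)$, which exceeds both $c$ and $c_*$. Its other overlaps are $o(1)$, so it lies in the cone of $u^2$.

\subsection{Failure of retrieval}

We may assume $c<c_0<c_*$. The cutoff $T=c_0\sqrt N$ is then admissible, and we use it from now on. Let $\Phi(\sigma)$ be the normalization of $\sigma+\nabla X(\sigma)/\Omega(\sigma)$. By \eqref{eq:field}, $\Phi$ agrees with \eqref{eq:update} wherever all overlaps are at most $c_0$.

Normalization is $1$-Lipschitz outside the unit ball, so $\Phi$ is $(1+C/\Omega_0)$-Lipschitz. Let $\Phi^\mu$ be the same map with the $\mu$-th terms removed from $X$ and $X_g$. It differs from $\Phi$ by at most $C\delta_N/\Omega_0$. For $n\le K\sqrt{P/N}$, the trajectories of $\Phi$ and $\Phi^\mu$ from $\sigma_0$ therefore differ by at most $e^{CK}\delta_N=o(1)$.

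For $\mu\ne1$, the trajectory of $\Phi^\mu$ is independent of $u^\mu$. For $\mu=1$, condition on $\sigma_0$ and on the other patterns. Then $u^1=c\sigma_0+\sqrt{1-c^2}\,v$, with $v$ uniform among unit vectors orthogonal to $\sigma_0$. In both cases, at a given step, the overlap of this trajectory with $u^\mu$ exceeds $(c+c_0)/2$ with probability at most $e^{-N/C}$.

There are only $e^{O(\sqrt N)}$ patterns and steps. So w.h.p.\ the trajectory of $\Phi$ keeps all overlaps below $c_0$ for $K\sqrt{P/N}$ steps, and during this time it is the true trajectory. This proves the first half of (b).

Finally, let $\gamma<1$. As in Appendix~\ref{app:spurious}, $X$ has a unique critical point $\sigma_*$ near $\sigma_+$, and it is free. It is thus a local maximum of $Z$ far from all patterns, so it is the unique spurious state of Theorem~\ref{thm:spurious}(a).

Since $\|X\|_2\le C$ and $\Omega_0\to\infty$,
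\[
X(\Phi(\sigma))\ge X(\sigma)+\frac{\|\nabla X(\sigma)\|^2}{2\Omega_0}.
\]
For any fixed $\epsilon>0$, the trajectory therefore reaches a point with $\|\nabla X\|\le\epsilon$ within $C\Omega_0/\epsilon^2$ steps. Take $K$ large enough to cover this time. By Appendix~\ref{app:trivial}, for small $\epsilon$ this point is as close as we wish to $\sigma_+$ or $\sigma_-$. It is not close to $\sigma_-$, because $X$ increases along the trajectory and $X(\sigma_0)=o(1)$. The latter holds because $X^1$ is independent of $\sigma_0$, with mean zero and variance $O(1/N)$.

On a ball of small fixed radius around $\sigma_*$, all overlaps are below $c_0$ and $X$ is strongly concave. There the true update is $\Phi$, and each step reduces the distance to $\sigma_*$ by a factor at most $1-1/(C\Omega_0)$. Hence the trajectory converges to $\sigma_*$. \qed

\end{document}
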